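\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dvar}{d_{\mathrm{var}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{Third-Order Channel Resolvability Using\\ Deterministic Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
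How large must a resolvability codebook be when the input distribution of a discrete memoryless channel is arbitrary? For channels of positive minimal dispersion, we give a deterministic algorithm that attains error $\varepsilon$ with logarithmic size $nC+\sqrt{nV_\varepsilon}\,\Phi^{-1}(1-\varepsilon)+\chi\ln n+O(1)$, where $\chi=0$ for singular channels and $\chi=\frac12$ otherwise. Its running time, $|\X|^n\poly(n)$, is optimal for deterministic algorithms up to the polynomial factor. We prove a converse that matches the logarithmic size up to $O(\ln\ln n)$ when the capacity-achieving input is unique and has full support and, in the nonsingular case, some output letter is reachable from every input. This determines the third-order term for all binary-input channels of positive dispersion.
\end{abstract}

\section{Introduction}
Wyner showed that a random codebook can imitate the output of a memoryless channel \cite{Wyner}. Han and Verd\'u developed this into channel resolvability \cite{HV}, motivated by identification via channels \cite{AD}. They proved that the capacity $C$ is the least rate that suffices for all input distributions. Hayashi derived non-asymptotic bounds \cite{Hayashi}, and error exponents for product targets are studied in \cite{YC,HPW}.

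Watanabe and Hayashi refined the worst-input result to second order \cite{WH}. Their upper and lower bounds on the logarithmic size agree up to $o(\sqrt n)$ when the dispersion is positive and the capacity-achieving input is unique and has full support. The upper bound uses random coding, and the lower bound uses the i.i.d.\ capacity-achieving input. The next term, of order $\ln n$, has been studied for channel coding \cite{PPV,TT,AW} and for simulation of symmetric channels \cite{LWK}, where it depends on whether the channel is singular. We know of no such result for the worst input in channel resolvability.

Takahashi and Watanabe replaced random coding by the multiplicative weight update algorithm \cite{TW25}, and later treated classical-quantum channels \cite{TW26}. Their main theorem \cite[Theorem 12]{TW25} constructs a codebook for any input distribution at any fixed rate above $C$. The algorithm spends one round on each codeword, and each round maximizes over exponentially many input sequences.

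This paper improves that theorem in both size and running time. For a channel of positive minimal dispersion and any input distribution, we deterministically construct a codebook with error at most $\varepsilon$ and size $L$ given by
\begin{equation}\label{eq:intro}
\ln L=nC+\sqrt{nV_\varepsilon}\,\Phi^{-1}(1-\varepsilon)+\chi\ln n+O(1),
\end{equation}
where $\chi=0$ for singular channels and $\chi=\frac12$ otherwise (Theorem \ref{thm:direct}). The running time is exponential in $n$, but nearly linear in the length of the table that describes the input distribution. Up to a polynomial factor in $n$, this is optimal for deterministic algorithms (Proposition \ref{prop:time}).

Our main contribution is a converse (Theorem \ref{thm:main}). It assumes that the capacity-achieving input is unique and has full support and, for nonsingular channels, that some output letter is reachable from every input. It shows that \eqref{eq:intro} cannot be lowered by more than $\frac32\ln\ln n+O(1)$, however the codebook is constructed. The i.i.d.\ input used in \cite{WH} does not yield this bound. On the binary symmetric channel, the worst input needs $n^{1/2-o(1)}$ times as many codewords as the uniform input (Remark \ref{rem:bsc}).

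The construction combines known tools: binary rounding \cite{LSV}, conditional expectations over pairwise independent signs \cite{Luby}, and Yates's transform \cite{Yates}. The converse starts with a counting argument in the spirit of \cite{HV}. Its new step is an energy estimate, of the Caccioppoli type familiar from potential theory, for the amount by which the output of a codebook falls short of its target. The estimate shows that the part of a codeword's contribution to the output density that exceeds about $n^{-1/2}$ is essentially wasted.

\textit{Notation:} Letters are written $a\in\X$ and $b\in\Y$, and sequences $x\in\X^n$ and $y\in\Y^n$. The counts $N(b|y)$ and $N(a,b|x,y)$, divided by $n$, are the type and the joint type. We write $t^+=\max(t,0)$, and $\Phi$ is the standard normal distribution function. Constants, including those in $O(\cdot)$, depend only on the channel and on $\varepsilon$. The letter $c$ denotes a positive constant that may change between occurrences.

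\section{Problem formulation of channel resolvability}
Let $W$ be a channel between finite alphabets $\X$ and $\Y$, in which each output letter is reachable from some input. Put $W_x(y)=\prod_iW_{x_i}(y_i)$. An input distribution $P_n$ on $\X^n$ and a codebook $\cC=(x_1,\dots,x_L)$, in which repetitions are allowed, induce
\[
W_{P_n}=\sum_xP_n(x)W_x,\qquad W_\cC=\frac1L\sum_{l=1}^LW_{x_l}.
\]
The error of $\cC$ is
\[
\dvar(W_{P_n},W_\cC)=\sum_y\big(W_{P_n}(y)-W_\cC(y)\big)^+=1-\sum_y\min\big(W_{P_n}(y),W_\cC(y)\big).
\]
Fix $\varepsilon\in(0,1)$. Let $L_n^*$ be the least integer such that every $P_n$ admits a codebook of size at most $L_n^*$ and error at most $\varepsilon$.

Let $R$ be the capacity-achieving output distribution. It is positive on $\Y$ and satisfies $D(W_a\|R)\le C$ for all $a$. The set $\Pi$ of capacity-achieving inputs consists of the $P$ with $W_P=R$ and $\sum_aP(a)D(W_a\|R)=C$ \cite[Section 4.5]{Gallager}. Define
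\[
\iota(a,b)=\ln\frac{W_a(b)}{R(b)},\qquad \iota(x,y)=\sum_i\iota(x_i,y_i),\qquad V(P)=\sum_aP(a)\Var_{W_a}[\iota(a,\cdot)].
\]
The minimal and maximal dispersions $V^-$ and $V^+$ are the extreme values of $V(P)$ on $\Pi$. Let $V_\varepsilon=V^+$ for $\varepsilon<\frac12$ and $V_\varepsilon=V^-$ otherwise. With $t_\varepsilon=\Phi^{-1}(1-\varepsilon)$, put
\[
m_n=nC+\sqrt{nV_\varepsilon}\,t_\varepsilon=nC+\max_{P\in\Pi}\sqrt{nV(P)}\,t_\varepsilon .
\]
The channel is \emph{singular} if, for each $b$, all nonzero values of $W_a(b)$ are equal. We set $\chi=0$ in that case and $\chi=\frac12$ otherwise.

We use the Berry--Esseen theorem in the following form. If $S$ is a sum of $n$ independent variables of magnitude $O(1)$ and $\Var S\ge cn$, then uniformly in $t$,
\begin{equation}\label{eq:BE}
\Pr[S\le t]=\Phi\Big(\frac{t-\E S}{\sqrt{\Var S}}\Big)+O(n^{-1/2}).
\end{equation}
Taking differences, and then summing over unit intervals, gives
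\begin{equation}\label{eq:AC}
\Pr[t<S\le t+1]=O(n^{-1/2}),\qquad \E\, e^{-|S-t|/2}=O(n^{-1/2}).
\end{equation}

Running time counts arithmetic operations, comparisons and elementary functions of real numbers, and constants are treated as given. An algorithm receives $P_n$ as a table and returns the multiplicity of each codeword.

\section{Rounding algorithm}
This section describes how the vector $LP_n$ is rounded to an integer vector, one binary digit at a time. Let $\kappa$ be a positive semidefinite matrix indexed by $\X^n$ whose entry $\kappa(x,x')$ depends only on the joint type of $(x,x')$. Write
\[
\|v\|_\kappa^2=\sum_{x,x'}v(x)v(x')\kappa(x,x'),\qquad \kappa_{\max}=\max_x\kappa(x,x).
\]
The following lemma is proved in Appendix \ref{app:sign}.

\begin{lemma}(Choice of signs)\label{lem:sign}
Given $\cS\subseteq\X^n$ and the value of $\kappa$ at each joint type, one can deterministically find $s:\X^n\to\{\pm1\}$ with $\|s\one_\cS\|_\kappa^2\le|\cS|\kappa_{\max}$ in time $|\X|^n\poly(n)$.
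\end{lemma}

\begin{algorithm}[t]
\caption{Rounding algorithm}\label{alg}
\begin{algorithmic}
\STATE Put $J=\lceil\log_2(n|\X|^n)\rceil$ and $\lambda_J(x)=2^{-J}\lfloor2^JLP_n(x)\rfloor$.
\STATE For $j=J,J-1,\dots,1$:
\STATE \quad 1. Let $\cS_j=\{x:2^j\lambda_j(x)\text{ is odd}\}$.
\STATE \quad 2. Find $s$ for $\cS_j$ by Lemma \ref{lem:sign}. If $\sum_{x\in\cS_j}s(x)>0$, replace $s$ by $-s$.
\STATE \quad 3. Put $\lambda_{j-1}=\lambda_j+2^{-j}s\one_{\cS_j}$.
\STATE Take $\lambda_0(x)$ copies of each $x$, and pad with a fixed sequence to size $L$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}(Rounding performance)\label{lem:round}
In Algorithm \ref{alg}, $\lambda_0$ is a nonnegative integer vector with sum at most $L$, and $\|\lambda_0-\lambda_J\|_\kappa\le3\sqrt{L\kappa_{\max}}$.
\end{lemma}
\begin{proof}
By downward induction, the entries of $\lambda_j$ are nonnegative multiples of $2^{-j}$ with sum at most $L$. Hence $|\cS_j|\le2^jL$, and Lemma \ref{lem:sign} gives $\|\lambda_{j-1}-\lambda_j\|_\kappa\le2^{-j/2}\sqrt{L\kappa_{\max}}$. The claim follows since $\sum_{j\ge1}2^{-j/2}<3$.
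\end{proof}

\section{Finite-length bound}
We choose $\kappa$ so that its norm controls the error. The result is a deterministic counterpart of the random coding bound in \cite[Theorem 2]{Hayashi}.

\begin{definition}(Truncated measures and kernel)\label{def:kernel}
Let $U_x(y)\in[0,W_x(y)]$ depend only on the joint type of $(x,y)$, and let $\mu(y)>0$ depend only on the type of $y$. Define
\[
\kappa(x,x')=\sum_y\frac{U_x(y)U_{x'}(y)}{\mu(y)}.
\]
\end{definition}
This matrix is positive semidefinite and depends only on joint types. All its values can be computed in time $\poly(n)$ by grouping the terms according to the joint type of $(x,x',y)$.

\begin{theorem}(Finite-length bound for channel resolvability)\label{thm:finite}
For every $P_n$ and $L$, Algorithm \ref{alg} returns in time $|\X|^n\poly(n,\ln L)$ a codebook of size $L$ with
\[
\dvar(W_{P_n},W_\cC)\le\max_x\big(1-U_x(\Y^n)\big)+\frac1n+3\sqrt{\frac{\mu(\Y^n)\kappa_{\max}}L}.
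\]
\end{theorem}
\begin{proof}
Since $W_\cC\ge\frac1L\sum_x\lambda_0(x)U_x$, we have pointwise
\[
W_{P_n}-W_\cC\le\sum_xP_n(x)(W_x-U_x)+\sum_x\Big(P_n(x)-\frac{\lambda_J(x)}L\Big)U_x+\frac1L\sum_x\big(\lambda_J(x)-\lambda_0(x)\big)U_x.
\]
The first two terms are nonnegative, with masses at most $\max_x(1-U_x(\Y^n))$ and $|\X|^n2^{-J}\le1/n$. By the Cauchy--Schwarz inequality, the third has $\ell_1$ norm at most $\sqrt{\mu(\Y^n)}\,\|\lambda_J-\lambda_0\|_\kappa/L$. Lemma \ref{lem:round} now gives the bound. The algorithm calls Lemma \ref{lem:sign} $J$ times, and each integer part is found with $O(J+\ln L)$ operations.
\end{proof}

\section{Asymptotic result for general input distribution}
In this section we assume $V^->0$. A separate reference measure for each type would cost a polynomial factor in the size. As in \cite{TT}, we use perturbations of $R$ of order $n^{-1/2}$; here a constant number of them is enough.

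\begin{definition}(Tilted truncation)\label{def:tilt}
Let $\theta,\Delta_0,r>0$ and $\tau=m_n+\theta|t_\varepsilon|+r$. For $\omega\in\{\pm1\}^\Y$, put $\bar\omega=\sum_bR(b)\omega(b)$ and
\[
\mu_\omega(y)=R^n(y)\exp\Big(\frac\theta{\sqrt n}\sum_i\big(\omega(y_i)-\bar\omega\big)\Big).
\]
For $x$ of type $T$, let $\omega$ be the sign pattern of $W_T-R$, with $+1$ at zeros, and put
\[
\jmath_x(y)=\ln\frac{W_x(y)}{\mu_\omega(y)},\qquad \Delta(T)=C-\sum_aT(a)D(W_a\|R)+\|W_T-R\|_1.
\]
Let $U_x=W_x\one[\jmath_x\le\tau]$ if $\Delta(T)\le\Delta_0$, and $U_x=W_x\one[\jmath_x\le\tau-\ln n]$ otherwise.
\end{definition}

\begin{lemma}(Estimates for each type)\label{lem:type}
There are constants $\theta,\Delta_0,c_1,c_2>0$ such that, for each fixed $r>0$ and all large $n$,
\begin{equation}\label{eq:tail}
1-U_x(\Y^n)\le\varepsilon-\frac{c_1r-c_2}{\sqrt n}\quad\text{for all }x,
\end{equation}
and an explicit $\mu$ as in Definition \ref{def:kernel} satisfies $\mu(\Y^n)\kappa_{\max}\le c_2e^\tau n^{\chi-1}$.
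\end{lemma}
\begin{proof}
Under $W_x$, the variable $\jmath_x$ is a sum of $n$ independent bounded terms. For $n\ge\theta^2$, its mean $\alpha_x$ and standard deviation $\sigma_x$ satisfy
\[
\alpha_x=n\sum_aT(a)D(W_a\|R)-\theta\sqrt n\,\|W_T-R\|_1\le nC-\theta\sqrt n\,\Delta(T),\qquad \big|\sigma_x-\sqrt{nV(T)}\big|\le\theta .
\]
Hoffman's bound \cite{Hoffman} states that the distance from a point to a nonempty polyhedron is at most a constant times its violation of the defining linear constraints. Hence some $P\in\Pi$ has $\|T-P\|_1=O(\Delta(T))$. As $V(P)\ge V^->0$, there is $c_0>0$, depending only on $W$, with
\[
\big|\sqrt{V(T)}-\sqrt{V(P)}\big|\le c_0\Delta(T).
\]
Take $\Delta_0=\sqrt{V^-}/(2c_0)$ and $\theta\ge c_0|t_\varepsilon|$.

Case $\Delta(T)\le\Delta_0$: Here $V(T)\ge V^-/4$, so \eqref{eq:BE} and \eqref{eq:AC} apply to $\jmath_x$. The preceding estimates give $\alpha_x+\sigma_xt_\varepsilon\le m_n+\theta|t_\varepsilon|=\tau-r$. Thus
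\[
1-U_x(\Y^n)\le1-\Phi(t_\varepsilon+r/\sigma_x)+O(n^{-1/2}),
\]
which implies \eqref{eq:tail}.

Case $\Delta(T)>\Delta_0$: For large $n$,
\[
\tau-\ln n-\alpha_x\ge\big(\theta\Delta_0-\sqrt{V^+}|t_\varepsilon|-1\big)\sqrt n,\qquad \sigma_x^2\le n\big(1+\max_{T'}V(T')\big).
\]
Fix $\theta$ so large that Chebyshev's inequality gives $1-U_x(\Y^n)\le\varepsilon/2$. Then \eqref{eq:tail} holds in this case too.

For a nonsingular channel, take $\mu=\sum_\omega\mu_\omega$. Hoeffding's lemma gives $\mu_\omega(\Y^n)\le e^{\theta^2/2}$, so $\mu(\Y^n)=O(1)$. Moreover $\kappa(x,x)\le\sum_yU_x(y)e^{\jmath_x(y)}$. This is $O(e^\tau/\sqrt n)$ in the first case by \eqref{eq:AC}, and at most $e^\tau/n$ in the second.

For a singular channel, let $w(b)$ be the nonzero value of $W_a(b)$. Put $\jmath_\omega(y)=\ln\big(\prod_iw(y_i)/\mu_\omega(y)\big)$, so that $\jmath_x=\jmath_\omega$ on the support of $W_x$ for the pattern $\omega$ of $x$. Take
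\[
\mu(y)=\sum_\omega\mu_\omega(y)\Big(1+\sqrt n\,e^{-|\jmath_\omega(y)-\tau|/2}\Big).
\]
The normalization of $\mu_\omega$ is i.i.d.\ with marginal tending to $R$. Also $\Var_R[\ln(w/R)]=V(P)>0$ for $P\in\Pi$, because $\iota(a,\cdot)$ has mean $C$ for every $a$ in the support of $P$. Hence \eqref{eq:AC} gives $\mu(\Y^n)=O(1)$. In the first case,
\[
\kappa(x,x)\le\frac{e^\tau}{\sqrt n}\sum_yU_x(y)e^{-|\jmath_x(y)-\tau|/2}=O(e^\tau/n),
\]
and in the second case $\kappa(x,x)\le e^\tau/n$ as before. None of these constants depends on $r$.
\end{proof}

\begin{theorem}(Channel resolvability for general input distribution)\label{thm:direct}
Let $V^->0$ and $\varepsilon\in(0,1)$. There is a constant $c$ such that, for all large $n$ and every $P_n$, Algorithm \ref{alg} returns a codebook of size $L$ and error at most $\varepsilon$ whenever
\[
\ln L\ge nC+\sqrt{nV_\varepsilon}\,\Phi^{-1}(1-\varepsilon)+\chi\ln n+c.
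\]
The running time is $|\X|^n\poly(n,\ln L)$.
\end{theorem}
\begin{proof}
If $L\ge n^\chi e^\tau$, Theorem \ref{thm:finite} and Lemma \ref{lem:type} bound the error by $\varepsilon-(c_1r-c_2-1-3\sqrt{c_2})/\sqrt n$. Choose the constant $r$ large enough.
\end{proof}

\begin{remark}(Arbitrary channels)
If $V^-=0$, take $\mu=R^n$ and $U_x=W_x\one[\iota(x,\cdot)\le nC+c\sqrt n]$ with $c$ large. Chebyshev's inequality and Theorem \ref{thm:finite} give error at most $\varepsilon$ with $\ln L=nC+O(\sqrt n)$. Thus the size in \cite[Theorem 12]{TW25} is improved for every discrete memoryless channel.
\end{remark}

The factor $|\X|^n$ in the running time is necessary, even with stronger access to $P_n$. The proof is in Appendix \ref{app:time}.

\begin{proposition}(Running time)\label{prop:time}
Let $C>0$ and $\varepsilon\in(0,1)$. Consider a deterministic algorithm that may query the $P_n$-probability of any prefix of length at most $n$, and that returns, for every $P_n$, a codebook of any size with error at most $\varepsilon$. For large $n$, it makes at least $c|\X|^n$ queries on some input.
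\end{proposition}

\section{Converse for the worst input distribution}
Throughout this section, $\Pi=\{P^*\}$, $P^*(a)>0$ for all $a$, $V:=V(P^*)>0$, and $n$ is large. Then $D(W_a\|R)=C$ for every $a$. The rows $W_a$ are linearly independent, since a linear dependence would perturb $P^*$ inside $\Pi$. Consequently
\begin{equation}\label{eq:rank}
\|W_T-R\|_1\ge c_3\|T-P^*\|_1
\end{equation}
for a constant $c_3>0$ and all distributions $T$.

The symbols $\E$ and $\Pr$ refer to $Y\sim R^n$ unless another law is indicated. Put $\delta=\sqrt{(\ln n)/n}$ and $\ell_x(y)=W_x(y)/R^n(y)$. For a codebook of size $L$, let
\[
z_l=\ell_{x_l}/L,\qquad Z=\sum_lz_l,
\]
so that $Z$ is the density of $W_\cC$ with respect to $R^n$.

We first remove codewords whose type is far from $P^*$. Let $\mathcal I$ index any family of codewords whose types satisfy $\sqrt n\|T-P^*\|_1\ge k$. Let $\mathcal B_k$ be the set of $y$ whose type has $\ell_1$ distance at least $c_3k/(2\sqrt n)$ from $R$. By \eqref{eq:rank} and Hoeffding's inequality,
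\begin{equation}\label{eq:shell}
\E\min\Big(1,\sum_{l\in\mathcal I}z_l\Big)\le R^n(\mathcal B_k)+\frac1L\sum_{l\in\mathcal I}W_{x_l}(\mathcal B_k^c)\le\beta_k:=4|\Y|e^{-ck^2}.
\end{equation}
Fix an integer $k_n=O(\sqrt{\ln n})$ with $\beta_{k_n}\le1/n$.

\begin{definition}(Truncated density)
A codeword is \emph{central} if its type satisfies $\sqrt n\|T-P^*\|_1<k_n$. For $\eta>0$, define
\[
S_\eta=\sum_{l\ \mathrm{central}}\min(z_l,\eta).
\]
\end{definition}
For a central codeword $x$, both \eqref{eq:BE} and \eqref{eq:AC} apply to $\iota(x,\cdot)$ under $W_x$. For any function $\rho$ with values in $[0,1]$, the function $\min(\rho,S_\eta)$ is the same for all $\eta\ge1$. Hence \eqref{eq:shell} gives
\begin{equation}\label{eq:central}
\E\min(\rho,Z)\le\E\min(\rho,S_1)+1/n.
\end{equation}

\begin{lemma}(Size from truncated density)\label{lem:size}
If a codebook of size $L$ satisfies $\E\min(1,S_\eta)\ge1-\varepsilon-O(n^{-1/2})$, then $\ln(L\eta)\ge m_n-O(1)$.
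\end{lemma}
\begin{proof}
Let $q$ be the larger of $(1-\varepsilon)/2$ and $\Phi\big((\ln(L\eta)-nC)/\sqrt{nV}\big)$. For $0\le k<k_n$, let $f_k$ be the fraction of codewords with $k\le\sqrt n\|T-P^*\|_1<k+1$. Such a codeword has $|V(T)-V|=O((k+1)/\sqrt n)$. Since $\sup_t|\Phi(t/\sqrt v)-\Phi(t/\sqrt V)|=O(|v-V|)$ for $v$ near $V$, \eqref{eq:BE} and \eqref{eq:AC} give
\[
L\,\E\min(z_l,\eta)=\E_{W_{x_l}}\min\big(1,L\eta e^{-\iota}\big)\le q+\frac{c(k+1)}{\sqrt n}.
\]
By subadditivity of $\min(1,\cdot)$ and \eqref{eq:shell},
\[
\E\min(1,S_\eta)\le\sum_k\min\Big(f_kq+\frac{c(k+1)f_k}{\sqrt n},\ \beta_k\Big)\le\sum_k\Big(f_kq+\frac{c(k+1)\beta_k}{q\sqrt n}\Big)\le q+O(n^{-1/2}).
\]
The middle inequality follows by considering $f_kq\ge\beta_k$ and $f_kq<\beta_k$ separately. Thus $q\ge1-\varepsilon-O(n^{-1/2})$, and inverting $\Phi$ proves the claim.
\end{proof}

To obtain the term $\frac12\ln n$, we need to apply this lemma with $\eta$ close to $n^{-1/2}$. The next lemma shows that the worst input forces a codebook to fill almost all of a fixed subprobability density. Define
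\[
u=n^4L_n^*,\qquad \rho(y)=\sum_x(P^*)^n(x)\min\big(\ell_x(y),u\big)\in[0,1].
\]

\begin{lemma}(Hard input distribution)\label{lem:hard}
We have $\E\rho\le1-\varepsilon+O((\ln n)/\sqrt n)$. Moreover, some codebook of size at most $L_n^*$ satisfies $\E\min(\rho,Z)\ge1-\varepsilon-2/\sqrt n$.
\end{lemma}
\begin{proof}
The value $\E\rho$ is the expectation of $\min(1,ue^{-\iota})$ under $(P^*\times W)^n$, where $\iota$ has mean $nC$ and variance $nV$. Theorem \ref{thm:direct} gives $\ln u\le m_n+O(\ln n)$. The first claim therefore follows from \eqref{eq:BE} and \eqref{eq:AC}.

Draw $M=n^3L_n^*$ independent sequences $X_1,\dots,X_M$ from $(P^*)^n$, and let $P_n$ be their empirical distribution. For a fixed codebook, put
\[
\Omega(\cC)=1-\dvar(W_{P_n},W_\cC)=\E\min\Big(Z,\frac1M\sum_j\ell_{X_j}\Big),
\]
and let $\bar\Omega(\cC)$ be its mean over the draw. Replacing one $X_j$ changes $\Omega(\cC)$ by at most $1/M$. By McDiarmid's inequality \cite{McD}, $\Omega(\cC)>\bar\Omega(\cC)+n^{-1/2}$ has probability at most $e^{-2M/n}=e^{-2n^2L_n^*}$.

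There are at most $2|\X|^{nL_n^*}$ codebooks of size at most $L_n^*$, so some draw avoids all these events. By the definition of $L_n^*$, the resulting $P_n$ admits such a codebook with $\Omega(\cC)\ge1-\varepsilon$. This codebook has $\bar\Omega(\cC)\ge1-\varepsilon-n^{-1/2}$.

It remains to bound $\bar\Omega(\cC)$ for a fixed codebook. If $Z(y)\le n$, replacing each $\ell_{X_j}(y)$ by $\min(\ell_{X_j}(y),u)$ leaves the minimum unchanged, because $u/M=n$. Its mean over the draw is then at most $\min(Z(y),\rho(y))$ by Jensen's inequality. If $Z(y)>n$, that mean is at most $1$, and $\Pr[Z>n]\le1/n$. Hence $\bar\Omega(\cC)\le\E\min(\rho,Z)+1/n$.
\end{proof}

Fix the codebook of Lemma \ref{lem:hard} and put $G(\eta)=\E\min(\rho,S_\eta)$. By \eqref{eq:central},
\begin{equation}\label{eq:G1}
G(1)\ge1-\varepsilon-O(n^{-1/2}),\qquad \E(\rho-S_1)^+=\E\rho-G(1)=O\Big(\frac{\ln n}{\sqrt n}\Big).
\end{equation}

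\begin{lemma}(Large contributions are wasted)\label{lem:energy}
Suppose that $W$ is nonsingular and that some $b_0$ has $W_a(b_0)>0$ for all $a$. Then $\eta_0=(\ln n)^{3/2}/\sqrt n$ satisfies $G(1)-G(\eta_0)=O(n^{-1/2})$.
\end{lemma}
\begin{proof}
All sums and counts over $l$ in this proof run over central codewords.

\emph{Step 1: an averaging operator.} The channel matrix has rank $|\X|\ge2$, so some column $b_1$ is not proportional to column $b_0$. Put
\[
\gamma(a)=\frac{W_a(b_1)/R(b_1)}{W_a(b_0)/R(b_0)}.
\]
This function is not constant, and
\begin{equation}\label{eq:mean}
\sum_aP^*(a)W_a(b_0)\big(\gamma(a)-1\big)=0.
\end{equation}
Hence its maximum $\gamma_1=\gamma(a_1)$ exceeds $1$.

If $y_i=b_0$, let $y^{(i)}$ be $y$ with that letter changed to $b_1$. Otherwise let $y^{(i)}=y$. Define $\A f(y)=\frac1n\sum_if(y^{(i)})$. A change at position $i$ multiplies $\ell_x$ by $\gamma(x_i)$, so
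\[
\A\ell_x=(1+h_x)\ell_x,\qquad h_x(y)=\frac1n\sum_aN(a,b_0|x,y)\big(\gamma(a)-1\big).
\]
Let $Y'=Y^{(I)}$, where $I$ is uniform and independent of $Y$. Then
\begin{equation}\label{eq:law}
\frac{\Pr[Y'=y]}{R^n(y)}=1-\frac{N(b_0|y)}n+\frac{N(b_1|y)}n\,\frac{R(b_0)}{R(b_1)}.
\end{equation}

Call $y$ typical if its type is within $c_4\delta$ of $R$ in $\ell_1$ distance. Call $(x,y)$ typical if its joint type is within $c_4\delta$ of $P^*\times W$. For a large constant $c_4$, Hoeffding's inequality bounds the probability of being atypical by $n^{-3}$, both for $y$ under $R^n$ and for $(x_l,y)$ under $W_{x_l}$ with $x_l$ central. A typical pair has $N(a_1,b_0|x,y)\ge cn$ and, by \eqref{eq:mean}, $h_x(y)=O(\delta)$. For all pairs, $h_x(y)=O(1)$.

Let $\xi(y)$ be the sum of $z_l(y)$ over those $l$ for which $(x_l,y)$ is atypical. Then $\E\xi\le n^{-3}$, so
\[
\cG=\{y\text{ typical}:\xi(y)\le1/n\}\quad\text{satisfies}\quad R^n(\cG^c)\le2n^{-2}.
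\]
The ratio \eqref{eq:law} is $1+O(\delta)$ on $\cG$ and $O(1)$ everywhere.

\emph{Step 2: averaging hardly decreases $\rho$.} Fix $y\in\cG$. If $\ell_x(y)\le u/\gamma_1$, averaging changes $\min(\ell_x,u)$ at $y$ by exactly $h_x(y)\ell_x(y)$. Otherwise it decreases it by at most $u$. Let $\E_y$ denote expectation over $X$ with the product distribution $(P^*)^n(x)\ell_x(y)$. We obtain
\[
\rho(y)-\A\rho(y)\le\E_y|h_X(y)|+\E_y\Big[ue^{-\iota(X,y)}\one\big[\iota(X,y)>\ln(u/\gamma_1)\big]\Big].
\]
By \eqref{eq:mean}, $nh_X(y)$ is a sum of independent bounded terms of mean zero, so the first term is $O(n^{-1/2})$. Nonsingularity provides a letter $b$ for which $\iota(\cdot,b)$ takes two different finite values. This letter occurs at least $cn$ times in $y$, and $P^*$ has full support, so $\iota(X,y)$ has variance at least $cn$. By \eqref{eq:AC}, the second term is also $O(n^{-1/2})$. Thus
\begin{equation}\label{eq:rho}
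\A\rho\ge\rho-O(n^{-1/2})\quad\text{on }\cG.
\end{equation}

\emph{Step 3: large contributions create a drift.} Fix $\eta\in[\eta_0,1]$ and $B\ge1$; no constant below depends on them. Define
\[
\varphi(z)=\frac{\eta z}{\eta+z},\qquad F=\sum_l\varphi(z_l),\qquad g=(\rho-F)^+,\qquad \nu=\big|\{l:\eta<z_l\le B\eta\}\big|.
\]
We have $0\le z\varphi'(z)\le\varphi(z)\le\min(z,\eta)$, and for $z,z'\ge0$,
\[
\varphi(z')=\varphi(z)+\varphi'(z)(z'-z)-\frac{\eta^2(z'-z)^2}{(\eta+z)^2(\eta+z')}.
\]
The subtracted term is nonnegative. It is at least $c\eta/B$ when $\eta<z\le B\eta$ and $z'=\gamma_1z$.

For $y\in\cG$, apply this identity with $z=z_l(y)$ and $z'=z_l(y^{(i)})$, average over $i$, and sum over $l$. The linear terms contribute at most $O(\delta)F+O(\xi)$. Every $l$ counted by $\nu$ has $z_l>1/n\ge\xi$, so $(x_l,y)$ is typical and at least $cn$ positions give $z'=\gamma_1z$. Hence
\[
\A F\le F+O(\delta)F+O(1/n)-c\eta\nu/B\quad\text{on }\cG.
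\]
Combining this with \eqref{eq:rho}, $\A g\ge\A\rho-\A F$ and $\rho\le1$ yields
\begin{equation}\label{eq:drift}
\A g-g\ge c\eta\nu/B-O(\delta)\quad\text{on }\cG\cap\{F<\rho\}.
\end{equation}

\emph{Step 4: the energy of $g$ is small.} For $z>0$,
\[
0\le\min(z,1)-\varphi(z)\le z\min(z/\eta,\,1,\,1/z).
\]
Since $\ln z_l=\iota(x_l,\cdot)-\ln L$, summing the first bound in \eqref{eq:AC} over unit intervals gives
\[
\E(S_1-F)\le\frac1L\sum_l\E_{W_{x_l}}\min(z_l/\eta,\,1,\,1/z_l)=O\Big(\frac{1+\ln(1/\eta)}{\sqrt n}\Big).
\]
Together with \eqref{eq:G1}, this shows $\E g=O((\ln n)/\sqrt n)$. Now use the identity
\[
\E\big(g(Y')-g(Y)\big)^2=\big(\E g(Y')^2-\E g(Y)^2\big)+2\E\big[g\,(g-\A g)\big].
\]
As $0\le g\le1$, both terms on the right are at most $O(\delta)\E g+O(n^{-2})$. For the first this follows from \eqref{eq:law}, and for the second from \eqref{eq:drift}. By Jensen's inequality,
\begin{equation}\label{eq:energy}
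\E(\A g-g)^2\le\E\big(g(Y')-g(Y)\big)^2=O\Big(\frac{(\ln n)^{3/2}}n\Big)=O\Big(\frac{\eta_0}{\sqrt n}\Big).
\end{equation}
Since $\nu\le\nu^2$ and $\delta^2\le\eta_0/\sqrt n$, \eqref{eq:drift} and \eqref{eq:energy} imply
\begin{equation}\label{eq:count}
\E\big[\nu\,\one_{\cG\cap\{F<\rho\}}\big]=O\Big(\frac{B^2\eta_0}{\eta^2\sqrt n}\Big).
\end{equation}

\emph{Step 5: summation over scales.} The difference $\min(\rho,S_{2\eta})-\min(\rho,S_\eta)$ is at most $1$ and at most $\eta|\{l:z_l>\eta\}|$. It vanishes unless $F<\rho$, because $F\le S_\eta$. By \eqref{eq:AC},
\[
\sum_l\Pr[z_l>B\eta]=\frac1L\sum_l\E_{W_{x_l}}\big[z_l^{-1}\one[z_l>B\eta]\big]=O\Big(\frac1{B\eta\sqrt n}\Big).
\]
Together with \eqref{eq:count}, this gives
\[
G(2\eta)-G(\eta)=O\Big(\frac1{n^2}+\frac{B^2\eta_0}{\eta\sqrt n}+\frac1{B\sqrt n}\Big).
\]
For $\eta=2^k\eta_0$ and $B=2^{k/3}$, the right side is $O(n^{-2}+2^{-k/3}n^{-1/2})$. Sum over the $O(\ln n)$ integers $k\ge0$ with $2^k\eta_0<1$. Since $G$ is constant on $[1,\infty)$, the lemma follows.
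\end{proof}

\begin{theorem}(Third-order term for the worst input distribution)\label{thm:main}
Let $\varepsilon\in(0,1)$. Suppose that the capacity-achieving input is unique and has full support, and that $V>0$. If $W$ is singular, then
\[
\ln L_n^*=nC+\sqrt{nV}\,\Phi^{-1}(1-\varepsilon)+O(1).
\]
If $W$ is nonsingular and some output letter is reachable from every input, then
\[
-\frac32\ln\ln n-O(1)\le\ln L_n^*-\Big(nC+\sqrt{nV}\,\Phi^{-1}(1-\varepsilon)+\frac12\ln n\Big)\le O(1).
\]
\end{theorem}
\begin{proof}
Theorem \ref{thm:direct} gives both upper bounds. The input $(P^*)^n$ admits a codebook of size at most $L_n^*$ with $\E\min(1,Z)\ge1-\varepsilon$. Applying \eqref{eq:central} to the constant function $1$, and then Lemma \ref{lem:size} with $\eta=1$, gives $\ln L_n^*\ge m_n-O(1)$. This settles the singular case.

In the nonsingular case, \eqref{eq:G1} and Lemma \ref{lem:energy} show that the codebook of Lemma \ref{lem:hard} satisfies
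\[
\E\min(1,S_{\eta_0})\ge G(\eta_0)\ge1-\varepsilon-O(n^{-1/2}).
\]
Lemma \ref{lem:size} gives $\ln L_n^*\ge m_n-\ln\eta_0-O(1)$, which is the claimed bound.
\end{proof}

\begin{remark}(Binary inputs)
Theorem \ref{thm:main} covers every binary-input channel of positive dispersion. Its two rows differ, so the capacity-achieving input is unique and uses both letters. If the channel is nonsingular, a letter witnessing this is reachable from both inputs. In particular, the coefficient of $\ln n$ is $\frac12$ for nondegenerate binary symmetric channels and Z-channels, and $0$ for nondegenerate erasure channels.
\end{remark}

\begin{remark}(Comparison with the i.i.d.\ input)\label{rem:bsc}
On a binary symmetric channel with crossover probability in $(0,\frac12)$, the least size for the uniform input is $\exp(m_n+O(1))$; see Appendix \ref{app:bsc}. The worst input therefore needs more codewords by a factor between $c\sqrt n/(\ln n)^{3/2}$ and $O(\sqrt n)$.
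\end{remark}

\section{Conclusion}
For the channels of Theorem \ref{thm:main}, deterministic rounding attains the optimal worst-input size within a factor $O((\ln n)^{3/2})$, in nearly optimal time. Two questions remain open. The first is the coefficient of $\ln\ln n$ in the nonsingular case. The second is the third-order term without our assumptions on the capacity-achieving input and on a commonly reachable output letter.

\appendix
\subsection{Proof of Lemma \ref{lem:sign}}\label{app:sign}
We look for $s$ of the form $s(x)=\prod_ks_k(x_k)$ with $s_k:\X\to\{\pm1\}$. Given $s_1,\dots,s_i$, put
\[
v_i(x)=\one_\cS(x)\prod_{k\le i}s_k(x_k),\qquad \Gamma_i=\sum_{x,x':\ x_k=x'_k\text{ for all }k>i}v_i(x)v_i(x')\kappa(x,x').
\]
Then $\Gamma_0\le|\cS|\kappa_{\max}$ and $\Gamma_n=\|s\one_\cS\|_\kappa^2$. Over the $2^{|\X|}$ choices of $s_i$, the product $s_i(a)s_i(a')$ averages to $\one[a=a']$, so $\Gamma_i$ averages to $\Gamma_{i-1}$. Choosing each $s_i$ in turn to minimize $\Gamma_i$ gives $\Gamma_n\le\Gamma_0$.

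To evaluate $\Gamma_i$, let $N$ range over count matrices indexed by $\X\times\X$. Let $H_k(x,N)$ be the sum of $v_i(x')$ over those $x'$ that agree with $x$ after position $\min(k,i)$ and whose joint counts with $x$ on the first $k$ positions equal $N$. Then $H_0(x,N)=v_i(x)\one[N=0]$ and
\[
H_k(x,N)=\sum_aH_{k-1}\big(x^{k\to a},N-e_{x_k,a}\big).
\]
Here $x^{k\to a}$ is $x$ with its $k$th letter replaced by $a$, and $e_{x_k,a}$ is a matrix unit. The sum runs over all $a\in\X$ if $k\le i$, and over $a=x_k$ only if $k>i$. Finally,
\[
\Gamma_i=\sum_{x,N}v_i(x)\kappa(N)H_n(x,N),
\]
where $\kappa(N)$ is the value of $\kappa$ at the joint type $N/n$. Each table has at most $|\X|^n(n+1)^{|\X|^2}$ entries, which gives the running time. \qed

\subsection{Proof of Proposition \ref{prop:time}}\label{app:time}
Let $\zeta=(1-\varepsilon)/4$. Since $C>0$, there is a channel code of constant length $k$ with at least $1/\zeta$ codewords and maximal error at most $\zeta$. Run the algorithm on the uniform distribution, and suppose that it makes fewer than $\zeta|\X|^{n-k}$ queries and returns $\cC$. The decoding sets are disjoint, so one of them contains the last $k$ output letters with $W_\cC$-probability at most $\zeta$. Let $w\in\X^k$ be the corresponding codeword.

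For each prefix of length $n-k$ that no query extends, move all of its probability to its continuation by $w$. No answer changes, so the algorithm returns $\cC$ for the new distribution as well. Under that distribution, the chosen decoding set has probability at least $(1-\zeta)^2$. The error is therefore at least $1-3\zeta>\varepsilon$, a contradiction. \qed

\subsection{Proof of Remark \ref{rem:bsc}}\label{app:bsc}
The lower bound is in the first paragraph of the proof of Theorem \ref{thm:main}. For the upper bound, draw $L$ independent uniform codewords and let $\tilde Z=\sum_lz_l\one[z_l\le1]$. By symmetry, $\tilde Z(y)$ has the same mean $1-p$ for every $y$, where $p=W_x\{y:\iota(x,y)>\ln L\}$. Its variance $v$ is at most $\E_{W_x}\big[(e^\iota/L)\one[\iota\le\ln L]\big]=O(n^{-1/2})$. The expected error is at most the mean of $(1-\tilde Z(y))^+$ over the draw, which is at most
\[
\tfrac12\big(p+\sqrt{p^2+v}\big)\le p+\frac v{4p}.
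\]
By \eqref{eq:BE}, this is at most $\varepsilon$ for $L=\lceil e^{m_n+r}\rceil$ with a large constant $r$ and large $n$. \qed

\end{document}
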